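# Angular non-concentration leads to quantitative eigenvalue clustering in numerical radiative transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the matrices $A_N=Id_N-\Lambda_N\Sigma_N$ of polychromatic radiative transfer, discretized by discrete ordinates and long characteristics on a quasi-uniform grid in dimension $d\ge2$. Benedusi, Riva, Belluzzi and Serra-Capizzano stated that their spectra are strongly clustered at 1, without estimating the outliers. We prove non-asymptotic estimates for coefficients that are merely bounded.

The radius of the eigenvalue cluster is at most a constant times the largest weight that the angular rule places near a hyperplane. For $d\ge3$ and an evenly spread angular rule of spacing $\eta$, at most $C\epsilon^{-2d}$ singular values of $A_N-Id_N$ exceed $\epsilon\ge C\eta^{1/4}$. If moreover the scattering kernel has a bounded Gram factorization, at most $C\epsilon^{-d}$ eigenvalues of $A_N$ lie farther than $\epsilon\ge C\eta^{1/2}$ from 1, and a corresponding GMRES bound follows. The order of the radius and both exponents are attained by a positive symmetric scheme with isotropic scattering. In particular, the cluster need not be strong when only the spatial grid is refined.

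## 1 Introduction

Radiative transfer (RT) problems with scattering couple all positions, directions and frequencies. In stellar applications they lead to systems with billions of unknowns, which are solved by matrix-free Krylov methods. The cost then depends on how the spectrum of the system matrix $A_N$ changes under refinement.

This question was studied by Benedusi, Riva, Belluzzi and Serra-Capizzano [1]. Their main result [1, Theorem 4.8] states that, for bounded Riemann integrable coefficients, $\{A_N\}$ is strongly clustered at 1. This means that, for every $\epsilon>0$, the number of eigenvalues or singular values farther than $\epsilon$ from 1 stays bounded. The theorem gives no estimate of this number and no convergence rate, and it places no condition on how the discretization is refined.

For the continuous problem, compactness follows from velocity averaging [2] and is tied to the absence of mass on hyperplanes in velocity space [3]. The eigenvalue decay of weakly singular integral operators, such as the one describing isotropic scattering, is also classical [4]. Discrete velocities and fully discrete schemes were treated in [5, 6, 7], with the aim of proving convergence of the discretization. Linear convergence rates independent of the discretization are known for source iteration [8] and for its diffusion synthetic acceleration in slabs [9]; see [10] for the continuous multidimensional case. We know of no earlier sharp outlier count for the fully discrete multidimensional problem.

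For long characteristics on quasi-uniform grids and bounded coefficients, we obtain the following results. No constant depends on the numbers of nodes, directions or frequencies.

- **Radius.** Let $\theta_\infty$ be the limiting weight of the angular rules near a hyperplane. The eigenvalue cluster has radius $O(\theta_\infty)$. It is therefore strong whenever the rules converge to the surface measure, at any speed relative to the grid. For positive symmetric schemes with isotropic scattering and mesh size tending to zero, the radius has exactly this order.
- **Outliers.** For $d=3$ and evenly spread directions, $A_N-Id_N$ has $O(\epsilon^{-6})$ singular values larger than $\epsilon$. For kernels of Gram type it has $O(\epsilon^{-3})$ eigenvalues of modulus larger than $\epsilon$. These bounds hold above thresholds that vanish under angular refinement, and both exponents are optimal.
- **GMRES.** For $d=3$, kernels of Gram type and uniformly invertible $A_N$, the relative residual after $n+1$ steps is at most $C\,[C(n^{-1/3}+\eta^{1/2})]^n$, where $\eta$ is the angular spacing.

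Section 2 recalls the model and Section 3 states the assumptions on its discretization. Section 4 contains the tools and the spectral results, collected in Theorem 4.4. Section 5 gives applications, and Section 6 lists what remains open.

## 2 Model

Let $D\subset\mathbb R^d$, $d\ge2$, be a cuboid, scaled to have diameter at most 1, and let $F$ be a bounded frequency interval. A *ray* is a pair $\mathbf r=(\Omega,\nu)\in\mathbb S^{d-1}\times F$, and $\mathrm d\mathbf r$ is the normalized measure on rays. Given inflow data, the intensity $I$ and the source function $S$ satisfy
$$
\Omega\cdot\nabla I=\chi\,(S-I),\qquad
S(x,\mathbf r)=\gamma(x,\mathbf r)\int\Phi(x,\mathbf r,\mathbf r')I(x,\mathbf r')\,\mathrm d\mathbf r'+S_t(x,\mathbf r).
$$
Here $\chi\ge0$ is the opacity, $\Phi$ the redistribution function and $S_t$ the thermal source. The factor $\gamma$ is proportional to the ratio of scattering to extinction.

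We assume that $\chi$, $\gamma$ and $\Phi$ are bounded, and we use no other regularity. Anisotropic scattering, partial frequency redistribution and bulk motions are thus allowed.

## 3 Discretization and operator assembly

Two numbers $\alpha,\rho\ge1$ are fixed throughout. The letters $C,c$ denote positive constants that depend only on $d,D,\alpha,\rho$. We write $B(z,r)$ for a closed ball.

### 3.1 Grid and quadrature

The grid $X\subset D$ has $N_s$ nodes and mesh size $h\le1$. Distinct nodes are at least $h$ apart, and every point of $D$ is within $\rho h$ of a node. Hence $ch^{-d}\le N_s\le Ch^{-d}$.

The rays $\mathbf r_k=(\Omega_k,\nu_k)$, $k=1,\dots,N_r$, carry weights $w_k>0$ with sum 1, and $N=N_sN_r$. We set
$$
\omega=\sum_kw_k\delta_{\Omega_k},\qquad
\theta(t)=\max_{|e|=1}\ \omega\{\Omega:|\Omega\cdot e|\le t\}.
$$
For the outlier counts we assume that the directions are evenly spread at some scale $\eta\in(0,1]$:

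**(R)** $\omega(B(e,\eta))\le\alpha\eta^{d-1}$ for all $e\in\mathbb S^{d-1}$.

### 3.2 Transfer operator $\Lambda_N$

The transfer operator acts on ray $k$ through a real matrix $\Lambda_k$ indexed by $X$. For the upper bounds we need only:

**(H1)** $|\Lambda_k(x,y)|\le\alpha h$, and $\Lambda_k(x,y)=0$ if $\operatorname{dist}(x-y,\mathbb R\Omega_k)>\rho h$.

The scheme of [1] interpolates from $X$ to lines parallel to $\Omega_k$, applies implicit Euler on each line, and interpolates back. With optical steps $\Delta_j$, and omitting the inflow node, the matrix on a line is lower triangular with entries
$$
\Delta_j\prod_{l=j}^i(1+\Delta_l)^{-1},\qquad j\le i. \tag{1}
$$
Suppose that the steps have length comparable to $h$. Suppose also that the interpolations have bounded absolute row sums and link only points at distance $O(h)$. The entries (1) are then $O(h)$, and only $O(1)$ nodes of a line are linked to a given $y$. So (H1) holds.

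### 3.3 Scattering operator $\Sigma_N$

With $b_x(k,l)=\gamma(x,\mathbf r_k)\Phi(x,\mathbf r_k,\mathbf r_l)$, quadrature gives
$$(\Sigma_Nu)(x,k)=\sum_lb_x(k,l)\,w_l\,u(x,l).$$
We always assume

**(H2)** $|b_x(k,l)|\le\alpha$.

For the sharp eigenvalue count we also assume that the kernel is of *Gram type*:

**(G)** $b_x(k,l)=p_x(k)\cdot q_x(l)$, with real vectors of any finite dimension and of length at most $\alpha$.

This holds if the matrices $[\Phi(x,\mathbf r_k,\mathbf r_l)]_{k,l}$ are positive semidefinite, since they are then Gram matrices with bounded diagonal. Examples are complete redistribution with isotropic or dipole scattering, and bounded Legendre series with nonnegative coefficients.

### 3.4 Global operator

We write $K=\Lambda_N\Sigma_N$, so that $A_N=Id_N-K$. Norms, adjoints and singular values refer to
$$\|u\|^2=\sum_{x,k}w_k|u(x,k)|^2.$$
Eigenvalues do not depend on this choice. If $N_rw_k$ is bounded, Euclidean singular values are covered as well: absorb $N_rw_l$ into $b_x(k,l)$ and use the weights $1/N_r$, also in the definition of $\omega$.

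Two further conditions are used only for lower bounds.

**(P)** We have $b_x(k,l)\ge1/\alpha$ and $\Lambda_k(x,y)\ge0$. Moreover, whenever $s\ge0$ and $B(x-s\Omega_k,\rho h)\subset D$,
$$\sum_{y\in X\cap B(x-s\Omega_k,\rho h)}\Lambda_k(x,y)\ge h/\alpha .$$

**(S)** The kernel $b$ is constant and $\sum_kw_k\Lambda_k$ is symmetric.

The scheme of Section 3.2 satisfies (P), for large enough $\alpha$ and $\rho$, if $\chi$ and $b$ have positive lower bounds and the interpolations are convex combinations. Indeed, the entries (1) are then at least $\Delta_j\exp(-\sum_l\Delta_l)\ge ch$.

**Example 3.1.** Take $X=h\mathbb Z^d\cap D$, $\chi=1$, a constant $b>0$, and a measure $\omega$ invariant under $\Omega\mapsto-\Omega$. Use implicit Euler on the line through each node, with multilinear interpolation and zero nodal values outside $D$. This gives
$$
\Lambda_k(x,y)=\sum_{m\ge0}\frac{h}{(1+h)^{m+1}}\,\phi\Big(\frac{x-y}h-m\Omega_k\Big),\qquad \phi(z)=\prod_{i=1}^d(1-|z_i|)_+ .
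$$
Only $O(1)$ terms are nonzero, so (H1) holds with $\rho=1+\sqrt d$. The term $m=\lceil s/h\rceil$ gives (P), because the translates of $\phi$ sum to 1. Since $\phi$ is even, reversing $\Omega_k$ transposes $\Lambda_k$, which gives (S).

## 4 Spectral analysis

Conditions (H1) and (H2) are assumed throughout this section.

In [1], the strong cluster is deduced from strong clusters of $\{\Sigma_N\}$ and $\{\Lambda_N\}$ separately. That route is not available when $N_s\to\infty$: for a constant kernel, $\Sigma_N$ is a fixed multiple of a projector of rank $N_s$. We therefore use no result of [1]. Instead we compare products of the two factors with one nonnegative matrix $L$, which does not depend on the coefficients.

### 4.1 Preliminaries

Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are listed by decreasing modulus, with multiplicity, and continued by zeros. We write $\|\cdot\|_{S,p}$ for the Schatten norms and put
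$$\bar\sigma_n(Z)=\frac1n\sum_{j\le n}\sigma_j(Z).$$
By the theorems of Ky Fan and Weyl [11], $\bar\sigma_n$ is a norm, $\bar\sigma_n(TZ)\le\|T\|\bar\sigma_n(Z)$, and
$$
|\lambda_n(Z)|\le\frac1n\sum_{j\le n}|\lambda_j(Z)|\le\bar\sigma_n(Z)\le\min\{\|Z\|,\ n^{-1/2}\|Z\|_{S,2}\}. \tag{2}
$$

**Definition 4.1.** Let $H$ be a finite-dimensional Hilbert space, and let $Z$ act on $\ell^2(X;H)$ with blocks $Z(x,y)$. For a nonnegative matrix $Y$ indexed by $X$, we write $Z\prec Y$ if $\|Z(x,y)\|_{S,2}\le Y(x,y)$ for all $x,y$.

In this case $\|Z\|\le\|Y\|$, $\|Z\|_{S,2}\le\|Y\|_{S,2}$ and $Z^m\prec Y^m$. Majorants can also be *split*. If $Z\prec\sum_iY_i$, then $Z=\sum_iZ_i$ with $Z_i\prec Y_i$: multiply each nonzero block by the scalar $Y_i(x,y)/\sum_{i'}Y_{i'}(x,y)$.

Our majorants come from convolutions. Let $B_x=B(x,h/2)$, and let $\varphi$ be the uniform probability density on $B(0,(2\rho+2)h)$. For a finite signed measure $\zeta$ on $\mathbb R^d$, define
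$$
[\zeta](x,y)=\frac1{|B_x|}\int_{B_x}\int_{B_y}(\varphi*\zeta)(x'-y')\,\mathrm dy'\,\mathrm dx',
\qquad \hat\zeta(\xi)=\int e^{-i\xi\cdot z}\,\mathrm d\zeta(z).
$$
Let $\ell_k$ be arc length on $\{s\Omega_k:|s|\le2\}$, and put
$$L_k=[\ell_k],\qquad L=\sum_kw_kL_k.$$

**Proposition 4.1.** The following hold, with inequalities between matrices read entrywise.

1. $\|[\zeta]\|\le\sup|\hat\zeta|$. In particular, $\|L_k\|\le4$.
2. If $|\varphi*\zeta|\le a$, then $|[\zeta](x,y)|\le Cah^d$.
3. If $\zeta_1,\zeta_2\ge0$, then $[\zeta_1][\zeta_2]\le C[\varphi*\varphi*\zeta_1*\zeta_2]$.
4. $|\Lambda_k|+|\Lambda_k^T\Lambda_k|\le CL_k$.

**Proof.** The map $Ju=\sum_xu(x)|B_x|^{-1/2}1_{B_x}$ is an isometry into $L^2(\mathbb R^d)$, and $[\zeta]u=J^*(\varphi*\zeta*Ju)$. This gives 1, and 2 is immediate. The kernel of $JJ^*$ is at most $C\varphi(x'-y')$, which gives 3.

A tube of radius $\rho h$ contains at most $C/h$ nodes. So both matrices in 4 have entries at most $Ch$, and these vanish unless $\operatorname{dist}(x-y,\mathbb R\Omega_k)\le2\rho h$. For such a pair let $s_0=(x-y)\cdot\Omega_k\in[-1,1]$. If $x'\in B_x$, $y'\in B_y$ and $|s-s_0|\le h$, then $|x'-y'-s\Omega_k|\le(2\rho+2)h$. Hence $L_k(x,y)\ge ch$. •

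In particular, $\|\Lambda_N\|\le C$ and $\|K\|\le C$.

Under (G) we have $\Sigma_N=PQ$, where
$$(Qu)(x)=\sum_lw_lu(x,l)q_x(l),\qquad (Pv)(x,k)=p_x(k)\cdot v(x),$$
and $\|P\|,\|Q\|\le\alpha$. The matrix $M=Q\Lambda_NP$ has the same nonzero eigenvalues as $K$, with the same multiplicities.

**Proposition 4.2.** We have $K^*K\prec CL$ and, under (G), $M\prec CL$. For $m\ge1$, the matrix $Z_m=(\Sigma_N\Lambda_N)^m\Sigma_N$ satisfies
$$
|Z_m((x,k),(y,l))|\le C^mL^m(x,y)\,w_l, \tag{3}
$$
and $Z_m\prec C^mL^m$.

**Proof.** The blocks are sums of rank-one operators:
$$
(K^*K)(x,y)=\sum_kw_k\,(\Lambda_k^T\Lambda_k)(x,y)\ b_x(k,\cdot)\otimes b_y(k,\cdot),
$$
$$
M(x,y)=\sum_kw_k\,\Lambda_k(x,y)\ q_x(k)\otimes p_y(k).
$$
Each tensor product has norm at most $\alpha^2$, so Proposition 4.1(4) gives the first two claims. Expanding the product and using (H2) gives (3). Finally, an operator on $\ell^2(w)$ with entries bounded by $aw_l$ has Schatten 2-norm at most $a$. •

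The next result bounds many singular values of $Z$ in terms of a majorant. The proof adapts the tensor-squaring argument used for the threshold rank of graphs by Barak, Raghavendra and Steurer [12], and for signed graphs by Anderson, Hopkins, Rajaraman and Steurer [13].

**Proposition 4.3.** Let $Z\prec Y$ and $Y=Y'+Y''$, where $Y',Y''$ are real and $|Y'(x,y)|\le a$. Then, for all $n\ge1$,
$$\bar\sigma_n(Z)^2\le\|Y\|\Big(\frac{aN_s}n+\|Y''\|\Big).$$

**Proof.** The resulting bound for $n\bar\sigma_n(Z)$ increases with $n$, so we may assume that $n$ is at most the size of $Z$. Take orthonormal singular vectors with $Zv_j=\sigma_ju_j$, $j\le n$. In an orthonormal basis of $H$, let $\mathsf u_x$ and $\mathsf v_y$ be the matrices with columns $u_j(x)$ and $v_j(y)$.

The matrices $U_x=\mathsf u_x^*\mathsf u_x$ and $V_y=\mathsf v_y^*\mathsf v_y$ are positive semidefinite, and $\sum_xU_x=\sum_yV_y=Id_n$. Put
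$$
f_x=(\operatorname{tr}U_x)^{1/2},\qquad g_y=(\operatorname{tr}V_y)^{1/2},\qquad
\Theta(x,y)=\frac{\operatorname{tr}(U_xV_y)}{f_xg_y}\ge0,
$$
with $\Theta(x,y)=0$ if the denominator vanishes. Then $\|f\|^2=\|g\|^2=n$.

Since $\Theta g=f$ and $\Theta^Tf=g$, the Schur test gives $\|\Theta\|\le1$. Hence $\sum_{x,y}\Theta(x,y)\le N_s$. Moreover, $\Theta$ is the matrix of Frobenius inner products of $U_x/f_x$ and $V_y/g_y$, whose norms are at most $f_x$ and $g_y$. Hence $\|\Theta\|_{S,1}\le\|f\|\|g\|=n$. Together these give
$$\sum_{x,y}Y(x,y)\Theta(x,y)\le aN_s+n\|Y''\|.$$
Finally, $\|\mathsf v_y\mathsf u_x^*\|_{S,2}^2=f_xg_y\Theta(x,y)$. By the Cauchy–Schwarz inequality,
$$
\sum_{j\le n}\sigma_j=\sum_{x,y}\operatorname{tr}\big(Z(x,y)\mathsf v_y\mathsf u_x^*\big)
\le\sum_{x,y}Y(x,y)\sqrt{f_xg_y\Theta(x,y)}
\le(f^TYg)^{1/2}\big(aN_s+n\|Y''\|\big)^{1/2}.
$$
Since $f^TYg\le n\|Y\|$, the claim follows. •

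We also need to split the powers of $L$. Separating nearly dependent directions from transversal ones is an idea from the analysis of planar discrete ordinates [6, 7]. Here it is applied to products of any length.

**Proposition 4.4.** Let $0<t\le1$, $\theta(t)\le\vartheta\le1$ and $m\ge d$. Then $L^m=Y'+Y''$ with nonnegative matrices satisfying
$$Y'(x,y)\le C^mt^{1-d}h^d,\qquad\|Y''\|\le8^m\vartheta^{m-d+1}.$$

**Proof.** Expand $L^m=\sum w_{k_1}\cdots w_{k_m}L_{k_1}\cdots L_{k_m}$. Call $(k_1,\dots,k_m)$ *flat* if there is a set $\mathcal I\subset\{1,\dots,m\}$ with $|\mathcal I|\le d-1$ such that all $m$ directions are within distance $t$ of $\operatorname{span}\{\Omega_{k_i}:i\in\mathcal I\}$. Let $Y''$ collect the flat terms and $Y'$ the others.

Fix $\mathcal I$ and the indices $k_i$, $i\in\mathcal I$, and choose a unit vector $e$ orthogonal to the span. Each remaining direction must satisfy $|\Omega\cdot e|\le t$. So the flat terms have total weight at most $2^m\vartheta^{m-d+1}$. Each product has norm at most $4^m$, which gives the bound on $Y''$.

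In a term that is not flat, we can choose $d$ directions in turn, each at distance greater than $t$ from the span of the preceding ones. Their determinant has modulus at least $t^{d-1}$. The convolution of the corresponding $d$ measures $\ell_k$ therefore has density at most $t^{1-d}$. The other measures have mass 4, so parts 3 and 2 of Proposition 4.1 bound the entries of the product by $C^mt^{1-d}h^d$. The weights sum to at most 1. •

### 4.2 Theoretical results

The first estimate holds for every angular rule.

**Theorem 4.1.** Let $0<t\le1$ and $\theta(t)\le\vartheta\le1$. Then
$$
|\lambda_n(K)|+\sigma_n(K)^2\le C\vartheta\qquad\text{for all }\ n\ge t^{2-2d}\exp\big(C\log^2(2/\vartheta)\big).
$$

**Proof.** By Proposition 4.2, both $(K^*K)^m$ and $Z_m$ have the majorant $C^mL^m$. Split it by Proposition 4.4. Since $N_sh^d\le C$, we have $\|Y'\|_{S,2}\le C^mt^{1-d}$. Using $K^{m+1}=\Lambda_NZ_m$ and (2), we obtain
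$$
|\lambda_n(K)|^{m+1}+\sigma_n(K)^{2m}\le C^m\big(t^{1-d}n^{-1/2}+\vartheta^{m-d+1}\big).
$$
Choose $m=d+\lceil\log(2/\vartheta)\rceil$ and $n\ge t^{2-2d}\vartheta^{-2m}$. Since $\vartheta^{-d}\le e^{dm}$, the right-hand side is at most $C^m\vartheta^{m+1}$. Taking roots concludes the proof. •

Under (R), put $\eta_*=\eta$ if $\eta>h$ and $\eta_*=0$ otherwise. Define
$$
\kappa_n=\begin{cases}n^{-1/d}+\sqrt{\eta_*},&d\ge3,\\ n^{-1/2}\log(2n)+\sqrt{\eta_*},&d=2.\end{cases}
$$

**Theorem 4.2.** Assume (R). Then, for all $n\ge1$,
$$\frac1n\sum_{j\le n}\sigma_j(K)^2\le C\kappa_n.$$
If (G) also holds, then
$$\frac1n\sum_{j\le n}|\lambda_j(K)|\le\bar\sigma_n(M)\le C\kappa_n.$$

**Proof.** By Proposition 4.2 and (2), it suffices to show that $\bar\sigma_n(Z)\le C\kappa_n$ whenever $Z\prec L$. As is usual for weakly singular kernels, we decompose according to distance.

*Step 1: dyadic splitting.* Fix a smooth even function $\psi\ge0$, supported in $1/4\le|s|\le2$, with $\psi\ge1$ for $1/2\le|s|\le1$. Let $\zeta_R$ be the image of $\psi(s/R)\,\mathrm ds\,\mathrm d\omega(\Omega)$ under $(s,\Omega)\mapsto s\Omega$. Define $\zeta_0$ in the same way, with the indicator of $|s|\le n^{-1/d}$ in place of $\psi(s/R)$.

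Let $R$ run over those numbers $2,1,1/2,\dots$ that are at least $n^{-1/d}$. Then $L\le[\zeta_0]+\sum_R[\zeta_R]$, and we split $Z=Z^{(0)}+\sum_RZ^{(R)}$ accordingly. By Proposition 4.1(1),
$$\|Z^{(0)}\|\le2n^{-1/d},\qquad\|[\zeta_R]\|\le CR.$$

*Step 2: smoothing the rule.* Let $\{e_i\}$ be a maximal $\eta$-separated subset of the sphere, with Voronoi partition $\{S_i\}$. Each $S_i$ lies in $B(e_i,\eta)$ and has area at least $c\eta^{d-1}$. Let $\bar\omega$ spread the mass $\omega(S_i)$ uniformly over $S_i$. By (R), its density is at most $C$. We note for later use that
$$\theta(t)\le\max_e\bar\omega\{|\Omega\cdot e|\le t+2\eta\}\le C(t+\eta). \tag{4}$$
Define $\bar\zeta_R$ like $\zeta_R$, with $\bar\omega$ in place of $\omega$. In polar coordinates one sees that $\bar\zeta_R$ has density at most $CR^{1-d}$.

*Step 3: the smoothing error.* Write $\xi=|\xi|e$ and $g(u)=\hat\psi(R|\xi|u)$. Since $\omega$ and $\bar\omega$ give equal mass to each cell,
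$$
\big|\hat\zeta_R(\xi)-\hat{\bar\zeta}_R(\xi)\big|
=R\,\Big|\int g(\Omega\cdot e)\,\mathrm d(\omega-\bar\omega)\Big|
\le R\int_{\mathbb R}|g'(u)|\,W(u)\,\mathrm du,
$$
where $W(u)$ is the sum of $\omega(S_i)$ over all $i$ with $|e_i\cdot e-u|\le\eta$.

For $|u|\le1/2$ we use $W(u)\le\bar\omega\{|\Omega\cdot e-u|\le2\eta\}\le C\eta$ and $\int|g'|\le\|\hat\psi'\|_{L^1}$. For $|u|>1/2$ we use $|g'(u)|\le2\sup_v|v\hat\psi'(v)|$ and $\int W=2\eta$. The difference is thus at most $CR\eta$, uniformly in $\xi$.

By Proposition 4.1 it follows that, if $\eta>h$,
$$
[\zeta_R]=Y'+Y'',\qquad|Y'(x,y)|\le CR^{1-d}h^d,\qquad\|Y''\|\le CR\eta_*, \tag{5}
$$
with $Y'=[\bar\zeta_R]$. If $\eta\le h$, moving $\Omega$ within its cell moves $s\Omega$ by at most $8h$, since $|s|\le4$. Then $\zeta_R(B(z,r))\le\bar\zeta_R(B(z,r+8h))$ for all $z$ and $r$. So $\varphi*\zeta_R\le CR^{1-d}$, and (5) holds with $Y''=0$.

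*Step 4: summation.* Proposition 4.3 and (5) give
$$\bar\sigma_n(Z^{(R)})\le C\big(n^{-1/2}R^{1-d/2}+R\sqrt{\eta_*}\big).$$
The second terms sum to at most $C\sqrt{\eta_*}$. For $d\ge3$, the first terms form a geometric series with sum at most $Cn^{-1/d}$. For $d=2$, they are at most $C\log(2n)$ equal terms. •

We now turn to lower bounds. Fix a ball $B(x_0,4r_0)\subset D$.

**Theorem 4.3.** Assume (P) and put $s_j=\sigma_j(K)^2$. Alternatively, assume (P) and (S) and put $s_j=|\lambda_j(K)|$. In both cases:

1. $\frac1n\sum_{j\le n}s_j\ge cn^{-1/d}$ for $1\le n\le cN_s$.
2. For $2\rho h\le t\le r_0$, at least $c\,\theta(t)/t$ of the $s_j$ exceed $c\,\theta(t)$.

**Proof.** For a set $E\subset D$ that meets $X$, let $1_E$ be its indicator on $X$, and put
$$
\mathcal R(E)=\frac1{\#(X\cap E)}\sum_kw_k\min\big\{\|\Lambda_k1_E\|^2,\ \langle\Lambda_k1_E,1_E\rangle\big\}.
$$
If $E_1,\dots,E_n$ are disjoint, Ky Fan's maximum principle gives
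$$\sum_{j\le n}s_j\ge c\sum_{i\le n}\mathcal R(E_i). \tag{6}$$
In the first case, apply it to $K^*K$ and the vectors $u(x,k)=1_{E_i}(x)$, for which $(Ku)(\cdot,k)\ge\alpha^{-1}\Lambda_k1_{E_i}$. In the second case, (G) holds with $p=b$ and $q=1$, and we apply it to the symmetric matrix $M=b\sum_kw_k\Lambda_k$.

A given node belongs to $B(x-s\Omega_k,\rho h)$ only for $s$ in an interval of length at most $2\rho h$. Integrating (P) in $s$ therefore gives
$$
(\Lambda_k1_E)(x)\ge c\,\big|\{s\ge0:B(x-s\Omega_k,\rho h)\subset E\}\big|. \tag{7}
$$
The sets used below have thickness at least $2\rho h$, so their numbers of nodes are comparable to their volumes times $h^{-d}$.

For part 1, let $\delta=c_1n^{-1/d}$. Take $c_1\le r_0$ so small that there are $n$ disjoint balls $E=B(z,3\delta)$ with $z\in B(x_0,r_0)$. The restriction $n\le cN_s$ ensures $\delta\ge2\rho h$.

By (7), $\Lambda_k1_E\ge c\delta$ at all nodes within distance $\delta$ of the segment $[z,z+r_0\Omega_k]$. There are at least $c\delta^{d-1}h^{-d}$ such nodes, and at least $c\delta^dh^{-d}$ of them lie in $E$. Since $\#(X\cap E)\le C\delta^dh^{-d}$, we get $\mathcal R(E)\ge c\delta$. Now apply (6).

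For part 2, let $e$ attain $\theta(t)$. There are $n\ge c/t$ disjoint slabs
$$E=\{y\in B(x_0,4r_0):|(y-x_0)\cdot e-a|\le3t\},\qquad|a|\le r_0/2,$$
each with at most $Cth^{-d}$ nodes. Let $|\Omega_k\cdot e|\le t$, and let $x\in B(x_0,2r_0)$ be a node with $|(x-x_0)\cdot e-a|\le t$. Then the set in (7) contains $[0,r_0]$. There are at least $cth^{-d}$ such nodes, all in $E$, so $\mathcal R(E)\ge c\,\theta(t)$.

By (6), $\sum_{j\le n}s_j\ge c_2n\theta(t)$. Since $s_j\le C$, at least $c_2n\theta(t)/(2C)$ of the $s_j$ exceed $c_2\theta(t)/2$. •

To state the main result, we count the outliers by
$$
\mathcal N_\lambda(\epsilon)=\#\{j:|\lambda_j(K)|>\epsilon\},\qquad \mathcal N_\sigma(\epsilon)=\#\{j:\sigma_j(K)>\epsilon\}.
$$
Thus $A_N$ has $\mathcal N_\lambda(\epsilon)$ eigenvalues farther than $\epsilon$ from 1. By interlacing, it has at most $2\mathcal N_\sigma(\epsilon)$ singular values outside $[1-\epsilon,1+\epsilon]$.

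For a sequence of discretizations with common $\alpha$ and $\rho$, put
$$
\theta_\infty=\lim_{t\to0}\limsup_N\theta_N(t),\qquad
\varrho_\lambda=\lim_{j\to\infty}\limsup_N|\lambda_j(K_N)|,\qquad
\varrho_\sigma=\lim_{j\to\infty}\limsup_N\sigma_j(K_N).
$$
We call $\varrho_\lambda$ and $\varrho_\sigma$ the cluster radii. The eigenvalues of $\{A_N\}$ are strongly clustered at 1 exactly when $\varrho_\lambda=0$.

**Theorem 4.4.** Assume (H1) and (H2).

1. We have $\varrho_\lambda+\varrho_\sigma^2\le C\theta_\infty$. In particular, if $\theta_\infty=0$, then $\{A_N\}$ is strongly clustered at 1, both in the eigenvalue and in the singular value sense.
2. Assume (P) and $h_N\to0$. Then $\varrho_\sigma^2\ge c\,\theta_\infty$. If (S) also holds, then $\varrho_\lambda\ge c\,\theta_\infty$, so the eigenvalue cluster is strong if and only if $\theta_\infty=0$.
3. Let $d\ge3$ and assume (R). For every discretization and every $\epsilon>0$,
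$$\mathcal N_\sigma(\epsilon)\le C\epsilon^{-2d}\quad\text{if }\epsilon^2\ge C\sqrt{\eta_*},$$
and, under (G),
$$\mathcal N_\lambda(\epsilon)\le C\epsilon^{-d}\quad\text{if }\epsilon\ge C\sqrt{\eta_*}.$$
4. Let $d\ge3$ and assume (R) and (P). Then
$$\mathcal N_\sigma(\epsilon)\ge c\,\epsilon^{-2d}\quad\text{if }C(h+\sqrt{\eta_*})\le\epsilon^2\le c,$$
and, under (S),
$$\mathcal N_\lambda(\epsilon)\ge c\,\epsilon^{-d}\quad\text{if }C(h+\sqrt{\eta_*})\le\epsilon\le c.$$

**Proof.** Part 1 follows from $\|K_N\|\le C$ if $\theta_\infty=1$. Otherwise let $\theta_\infty<\vartheta\le1$, and choose $t$ such that $\theta_N(t)\le\vartheta$ for all large $N$. Apply Theorem 4.1 and let $\vartheta$ decrease to $\theta_\infty$.

For part 2, let $s_j$ be as in Theorem 4.3 and suppose that $\theta_\infty>0$. For each $t\le r_0$, infinitely many $N$ satisfy $2\rho h_N\le t$ and $\theta_N(t)\ge\theta_\infty/2$. By Theorem 4.3(2), $\limsup_Ns_j\ge c\,\theta_\infty$ for all $j\le c\,\theta_\infty/t$. Let $t\to0$.

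Part 3 follows from Theorem 4.2, which bounds $\sigma_n(K)^2$, and under (G) also $|\lambda_n(K)|$, by $C(n^{-1/d}+\sqrt{\eta_*})$.

For part 4, recall that (S) implies (G). Let $j,m\ge1$ be integers with $\sqrt{\eta_*}\le j^{-1/d}$ and $mj\le cN_s$. Theorems 4.2 and 4.3(1) give
$$c\,(mj)^{1-1/d}\le\sum_{i\le mj}s_i\le Cj^{1-1/d}+mj\,s_j .$$
Fixing $m$ to be a large constant, we get $s_j\ge c_3j^{-1/d}$. If $C(h+\sqrt{\eta_*})\le u\le c$, the index $j=\lfloor(c_3/(2u))^d\rfloor$ is admissible and $s_j>u$. Take $u=\epsilon^2$ for singular values and $u=\epsilon$ for eigenvalues. •

**Remark 4.1.** We have $\theta_\infty=0$ whenever $\omega_N$ converges weakly to a measure with no mass on hyperplanes through the origin. Otherwise, along a subsequence, bands $|\Omega\cdot e_N|\le t_N$ with $t_N\to0$ and $e_N\to e$ would carry a fixed positive mass, and so would $e^\perp$ in the limit. Every convergent family of positive angular rules therefore gives a strong cluster, with no relation between the spatial, angular and frequency resolutions.

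## 5 Applications

### 5.1 GMRES

Let $\mathrm{res}_n$ be the residual of GMRES without restart, in the norm of Section 3.4. We write $\|\cdot\|_\infty$ for the maximum norm and the induced matrix norm.

We use Moret's inequality [14]; see also [15, Theorem 1.1]. If $Id-Z$ is invertible, then $n$ steps of GMRES for this matrix give a relative residual of at most $\prod_{j\le n}\big(\|(Id-Z)^{-1}\|\,\sigma_j(Z)\big)$.

**Theorem 5.1.** Assume (H1), (H2), (R) and (G). If $A_N$ is invertible, then
$$
\|\mathrm{res}_{n+1}\|\le C\big(C\,\|A_N^{-1}\|\,\kappa_n\big)^n\,\|\mathrm{res}_0\|,\qquad n\ge1 .
$$
Moreover, there is a constant $\eta_0>0$ such that $\eta\le\eta_0$ and $\|K\|_\infty\le\beta<1$ imply $\|A_N^{-1}\|\le C/(1-\beta)$.

**Proof.** We have $(Id-M)^{-1}=Id+QA_N^{-1}\Lambda_NP$. Its norm is at most $C\|A_N^{-1}\|$, because $\|A_N\|\le C$. Apply Moret's inequality to $M$ and the vector $Q\,\mathrm{res}_0$. By Theorem 4.2 and the inequality of arithmetic and geometric means, there is a polynomial $\pi$ of degree at most $n$, with $\pi(1)=1$, such that
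$$\|\pi(M)Q\,\mathrm{res}_0\|\le\big(C\|A_N^{-1}\|\kappa_n\big)^n\|Q\,\mathrm{res}_0\|.$$
The vector $K\pi(K)\,\mathrm{res}_0=\Lambda_NP\,\pi(M)Q\,\mathrm{res}_0$ is an admissible residual at step $n+1$. This proves the first claim.

For the second, apply Proposition 4.4 with $m=d$ and $t=\eta_0$. Splitting $Z_d$ gives $T:=K^{d+1}=\Lambda_NZ_d=T'+T''$. By (4), $\|T''\|\le C\eta_0$, and we fix $\eta_0$ so that this is at most $1/2$.

The splitting multiplies blocks by scalars, so it respects the entrywise bound (3). Since $\|\Lambda_N\|_\infty\le C$, it follows that $\|T'u\|_\infty\le Ch^dN_s^{1/2}\|u\|$. We also have $\|v\|\le N_s^{1/2}\|v\|_\infty$ and $\|(Id-T)^{-1}\|_\infty\le1/(1-\beta)$. The identity
$$(Id-T)^{-1}=\big[Id+(Id-T)^{-1}T'\big](Id-T'')^{-1}$$
then gives $\|(Id-T)^{-1}\|\le C/(1-\beta)$. Finally, $A_N^{-1}=(Id+K+\dots+K^d)(Id-T)^{-1}$. •

**Remark 5.1.** For the scheme (1) with convex interpolation, the rows of $\Lambda_k$ sum to at most $1-e^{-\tau}$, where $\tau$ is the largest optical length of a line. If $\sum_l|b_x(k,l)|w_l\le1$, we may thus take $\beta=1-e^{-\tau}$. Conservative scattering is included.

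### 5.2 Product rules in 3D

The 3D computations of [1] use $n_\mu$ Gauss–Legendre inclinations and $n_\phi$ equidistant azimuths. The cumulative Gauss weights interlace with the nodes [16, Theorem 3.41.1], and consecutive polar angles differ by $O(1/n_\mu)$ [16, Theorem 6.21.2].

The sphere therefore splits into cells of diameter $O(\eta)$, with $\eta=1/\min\{n_\mu,n_\phi\}$. Each cell contains one direction and has normalized area equal to its weight. So (R) holds.

Now let $n_\mu$ and $n_\phi$ be comparable, with $n_\phi$ even, and put $N_\Omega=n_\mu n_\phi$. Keep this rule fixed and let $h\to0$. A meridian has weight $1/n_\phi$, so (4) gives $\theta_\infty\asymp N_\Omega^{-1/2}$. For Example 3.1, Theorem 4.4 yields
$$\varrho_\lambda\asymp N_\Omega^{-1/2},\qquad\varrho_\sigma\asymp N_\Omega^{-1/4}.$$
The cluster is then not strong, although the coefficients are constant. A strong clustering statement such as [1, Theorem 4.8] thus needs a condition on the angular rules.

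### 5.3 Plane-parallel problem

In a slab the cluster is strong even for a fixed rule. Here ray $k$ has direction cosine $\mu_k\ne0$, and $\Lambda_k$ is the matrix (1), up to the order of the nodes and a zero row and column.

**Proposition 5.1.** Assume (H2) and $\sum_{|\mu_k|\le t}w_k\le\alpha t$ for all $t>0$. On each ray, assume $0<\max_j\Delta_j\le\alpha\min_j\Delta_j$ and $\sum_j\Delta_j\le\alpha/|\mu_k|$. Then
$$|\lambda_n(K)|+\sigma_n(K)\le C\sqrt{\log(2n)/n},\qquad n\ge1.$$

**Proof.** The row sums of (1) are at most 1. The column sums are at most $\max\Delta_j/\min\Delta_j\le\alpha$, and the entries of column $j$ are at most $\Delta_j$. Hence $\|\Lambda_k\|^2\le\alpha$ and $\|\Lambda_k\|_{S,2}^2\le\alpha^2/|\mu_k|$.

Write $K=K_1+K_2$, where $K_1$ keeps the rows with $|\mu_k|\le1/n$. By (H2), $\|K_1\|^2\le C/n$. A dyadic summation gives
$$\|K_2\|_{S,2}^2\le C\sum_{|\mu_k|>1/n}\frac{w_k}{|\mu_k|}\le C\log(2n).$$
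Now apply (2). •

## 6 Conclusions

For long characteristics on quasi-uniform grids with bounded coefficients, the cluster at 1 is controlled by the concentration of the angular rule near hyperplanes. Under the conditions of Theorem 4.4, we determined the order of its radius and, for $d\ge3$, the order of the number of outliers.

Several questions remain open. For $\eta>h$ and $\eta\ll\epsilon\ll\sqrt\eta$, Theorem 4.1 bounds the number of outlying eigenvalues independently of the spatial and frequency grids, but we have not found its sharp order. For $d=2$, the averaged upper and lower bounds differ by a logarithm. We do not claim that the GMRES rate or the slab estimate is optimal. The constants depend on the optical thickness, and neither short characteristics nor unbounded kernels, such as that of exactly coherent scattering, are covered.
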